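# A Short Proof of the Regret Bound for Adversarial Online Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit online collaborative filtering with adversarial user arrivals, a growing inventory, and the rule that no user is offered an item twice. For an $M\times N$ preference matrix with at most $C$ distinct rows and $D$ distinct columns, the main theorem of Pasteris, Vitale, Herbster, Gentile and Panisson is a parameter-free bound of $O(\min\{C,D\}(M+N))$ on the expected regret. They analyze two algorithms, one of them through an auxiliary forest, and then interleave the two. We obtain the bound $\min\{C,D\}(M+5N)$, in the same generality, from a single three-step algorithm and a half-page proof. We also give a short analysis of their algorithm, ORCA. Its interleaving rule needs a one-line repair, without which we show that the bound can fail.

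**Keywords:** Online Learning, Collaborative Filtering, No-repetition constraint, Biclustering.

## 1. Introduction

A service that recommends books or films gains little by repeating a successful suggestion. It has to keep finding new items for each user, and it can do so cheaply only if feedback transfers between similar users or similar items. Biclustering is a basic model of this transfer: the binary matrix of preferences has few distinct rows and few distinct columns.

Pasteris et al. (2024) study this model with users arriving in an arbitrary order. Their main theorem, the first in their Section 3.2, says that a learner can achieve expected regret $O(\min\{C,D\}(M+N))$ without knowing any of the four parameters, even as the inventory grows. They also show that this order is optimal over a wide range of parameters.

Their algorithm, ORCA, alternates between a user-based and an item-based learner. Each learner moves users through its own sequence of levels. To count the levels of the user-based learner, they prove that its user sets are nested or disjoint, arrange the sets in a forest, add nodes until every internal node branches, and count the leaves.

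**Our contributions.** We prove the same guarantee with no levels, no forest argument and no alternation (Section 3). Our algorithm maintains some groups of users, and the proof rests on one fact: an item found by exploration splits every group that contains the current user. Each such item therefore reveals both a new row and a new column of the matrix, so at most $\min\{C,D\}$ are ever found.

The original theorem is worded as a statement about ORCA, so we treat that algorithm too (Section 4). The published proof assumes, as a harmless normalization, that every arriving user still has a liked item available. We give a short proof for ORCA under this assumption, and remove the assumption by changing the moment at which ORCA switches learners. Some change is necessary, because the unmodified algorithm can violate the bound when the assumption fails.

**Discussion and related work.** The closest work is Pasteris et al. (2024), which contains the only earlier proof we know of. From it we take representative items, optimistic item pools, uniform exploration, and the division of mistakes into three kinds. Our splitting fact is a form of their "separation property", and our count of columns is theirs. What is new is to keep the user-based groups as a partition, and to explore only when the user-based and item-based pools are both exhausted. One quantity is then bounded by $C$ and by $D$ at once.

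Splitting one class of a partition for each counterexample is the idea behind the classification trees used to learn automata (Kearns and Vazirani, 1994, Chapter 8, after Angluin, 1987). Golbandi et al. (2011) use decision trees to profile new users. Paying for a missed positive example with random attempts is familiar from apple tasting (Helmbold et al., 2000). Goldman et al. (1993) study matrices with few row types, but their learner predicts entries. Karzand and Bresler (2025) combine user and item structure under the no-repetition constraint, for random preferences and simultaneous arrivals. Our proofs invoke no result from any of these papers.

## 2. Preliminaries, Learning Task, and Overview of Results

Fix an unknown matrix $L\in\{0,1\}^{M\times N}$. It is *$(C,D)$-biclustered* if it has at most $C$ distinct rows and at most $D$ distinct columns. User $i$ *likes* item $j$ if $L_{i,j}=1$, and *dislikes* it otherwise. The *fan set* of $j$ is
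$$F_j=\{i\in[M]: L_{i,j}=1\}.$$

**The Problem.** Each trial $t=1,\dots,T$ runs as follows.

1. The environment announces a user $i_t$ and an inventory $\mathcal I_t$, where $\mathcal I_1\subseteq\dots\subseteq\mathcal I_T\subseteq[N]$.
2. The learner recommends an *available* item $j_t$, meaning an item of $\mathcal I_t$ that it has not yet recommended to $i_t$. The environment must ensure that one exists.
3. The learner observes $L_{i_t,j_t}$. The trial is a *success* if this entry is $1$, and a *mistake* otherwise.

A static inventory is the special case $\mathcal I_t=[N]$.

**Regret.** The benchmark is an oracle that knows $L$, faces the same users and inventories, and recommends a liked item whenever it has one left. It thus succeeds on trial $t$ exactly when its earlier successes with $i_t$ are fewer than the items of $\mathcal I_t$ that $i_t$ likes. As in Pasteris et al. (2024), the regret $R$ is the number of mistakes of the learner minus that of the oracle.

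We call a mistake of the learner *avoidable* if a liked item was available on that trial, and *forced* otherwise.

**Overview.** Theorem 1 is the main result, and its proof in Section 3 is complete on its own. Theorem 2 and Proposition 3 concern ORCA.

## 3. The Biclustered Case

### 3.1 The One-Time Recommendation Algorithm SPLIT

SPLIT maintains a list of *representative* items and a partition of the users into *cells*. A *group* is either a current cell or the fan set of a representative. Every group has its own *pool* of items, even if two groups coincide as sets. A new pool contains all items, including those that have yet to arrive, so only deletions need to be stored.

> **Algorithm 1: SPLIT**
>
> **Initialization:** There are no representatives, and all users form one cell.
>
> **For** $t=1,\dots,T$, with $i=i_t$:
>
> 1. **If** a representative is available, recommend it.
> 2. **Else if** the pool of some group containing $i$ has an available item $j$, recommend $j$. If $i$ dislikes $j$, delete $j$ from that pool.
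> 3. **Else** recommend a uniformly random available item $j$. If $i$ likes $j$, the trial is a *discovery*: make $j$ a representative, and replace the cell $Q$ of $i$ by $Q\cap F_j$ and $Q\setminus F_j$. These two cells and $F_j$ receive new pools.

Choices in Steps 1 and 2 are arbitrary. Groups are stored by their definitions, which involve only the ratings of representatives. A user who gets past Step 1 has rated every representative, so the algorithm knows which groups contain her. None of $C,D,M,N,T$ is needed.

**Example run.** Let the items be $a$ and $b$. User 1 likes only $b$, and user 2 likes only $a$.

- $t=1$, $i_1=1$. Step 2 recommends, say, $a$, which is then deleted from the only pool.
- $t=2$, $i_2=2$. Step 2 recommends $b$, which is also deleted.
- $t=3$, $i_3=2$. Step 3 discovers $a$. The cell $\{1,2\}$ is replaced by $\{2\}$ and $\{1\}$.
- $t=4$, $i_4=1$. Step 2 recommends $b$ from the new pool of $\{1\}$, and succeeds.

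### 3.2 Analysis

**Theorem 1.** *For every $(C,D)$-biclustered $M\times N$ matrix, every sequence of users and every nondecreasing sequence of inventories, the parameter-free algorithm SPLIT satisfies*
$$\mathbb E[R]\le \min\{C,D\}\,(M+5N),$$
*where the expectation is over the draws in Step 3.*

**Proof.** Let $\Lambda$ be the number of discoveries.

*Discoveries.* Suppose that user $i$ discovers item $j$. Since Step 2 did not apply, $j$ has been deleted from the pool of every group containing $i$. Hence

$$\text{every group containing } i \text{ also contains a user who dislikes } j. \tag{1}$$

By (1), both parts into which the cell of $i$ is cut are nonempty. Also $F_j\ne F_r$ for every earlier representative $r$: either $i\notin F_r$, or (1) gives a user in $F_r\setminus F_j$. So the run ends with $\Lambda+1$ nonempty cells and with $\Lambda$ representatives whose columns are distinct. Users in different cells have different rows. Therefore $\Lambda\le\min\{C-1,D\}$.

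*Mistakes.* Step 1 offers each representative to each user at most once, so it makes at most $M\Lambda$ mistakes. Every mistake in Step 2 deletes an item from one of the $3\Lambda+1$ pools ever created, so there are at most $N(3\Lambda+1)$ of them. Whenever Step 3 is reached with a liked item available, a discovery occurs with conditional probability at least $1/N$. Summing over the trials gives

$$\mathbb E[\text{number of avoidable mistakes in Step 3}]\le N\,\mathbb E[\Lambda]. \tag{2}$$

*Regret.* Fix a user, and let $s$ be the trial of her last forced mistake, if there is one. By trial $s$ she has received every item of $\mathcal I_s$ that she likes, so up to that trial the oracle has had no more successes with her than the learner. All her mistakes after $s$ are avoidable, as are all her mistakes if there is no such $s$. Summing over users shows that, for any learner,

$$R\le\text{number of avoidable mistakes}. \tag{3}$$

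Altogether, $\mathbb E[R]\le(M+4N)\,\mathbb E[\Lambda]+N\le\min\{C,D\}(M+5N)$. ∎

The proof applies unchanged if $i_t$ and $\mathcal I_t$ are chosen in response to earlier trials.

**Running time.** A user lies in at most $\Lambda+1$ groups at a time, so a trial takes $O(N\min\{C,D\})$ time. The amortized cost is $O(N)$ if each user scans each of her pools in order of item arrival and resumes where she last stopped. Indeed, a user who passes Step 1 with $\lambda$ representatives has already made at least $\lambda$ visits, and has belonged to at most $2\lambda+1$ groups.

## 4. The Case of ORCA

### 4.1 The Algorithm

ORCA (Pasteris et al., 2024) consists of two learners, UC and IC. Each keeps its own levels $1,\dots,\ell^*$ and its own level $\ell_i$ for every user $i$, with $\ell^*=\ell_i=0$ at the start. Level $k$ has a representative $r_k$, a group $U_k$ and a pool that initially contains all items. A learner serves user $i$ by the first applicable step below.

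- **(a)** If $i\in U_k$ for some $1\le k\le\ell_i$ whose pool has an available item, recommend that item. Delete it from this pool if $i$ dislikes it.
- **(b)** If $\ell_i<\ell^*$, recommend $r_{\ell_i+1}$ if it is available, and any available item otherwise. Increase $\ell_i$ by one.
- **(c)** Recommend a uniformly random available item $j$. If $i$ likes it, open a new level with representative $j$ and move $i$ there. In IC the new group is $F_j$. In UC it is the set of users who agree with $i$ on all representatives, including $j$.

A flag determines which learner serves a trial, and only that learner is updated. In the original algorithm the flag flips after every mistake.

### 4.2 Analysis

**Theorem 2.** *In the setting of Theorem 1, let $\kappa=\min\{2C-1,D\}$.*

1. *If the flag is flipped after every opening of a level, instead of after every mistake, then $\mathbb E[R]\le(2\kappa+1)(M+2N)$.*
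2. *With the original flag, $\mathbb E[R]\le 2\kappa(M+2N)+1+\mathbb E[Z]$, where $Z$ is the number of forced mistakes.*

The assumption made in the published proof is exactly $Z=0$.

**Proof.** A learner that opens $\Lambda$ levels makes at most $N\Lambda$ mistakes in (a) and at most $M\Lambda$ in (b). The argument for (2) applies to (c). Its expected number of avoidable mistakes is therefore at most $(M+2N)\,\mathbb E[\Lambda]$.

When $i$ opens a level with item $j$, she is at the top level and (a) has failed, so (1) holds for the existing groups. The new group contains $i$ and no user who dislikes $j$. Thus the groups of a learner are distinct sets.

In IC the groups are fan sets, so $\Lambda\le D$. In UC each group, when created, is a block of the partition of users by their ratings of the current representatives. This partition starts with one block, changes only by cutting blocks in two, and never has more than $C$ blocks. At most $1+2(C-1)$ sets are ever blocks, so $\Lambda\le 2C-1$.

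In part 1, the level counts of the two learners differ by at most one. Their sum is then at most $2\kappa+1$, and (3) gives the claim.

In part 2, the mistake counts differ by at most one. Take the learner whose level bound is $\kappa$, and let $V$ be its number of avoidable mistakes. The other learner makes at most $V+Z+1$ mistakes, so (3) gives $R\le 2V+Z+1$. ∎

The term $\mathbb E[Z]$ cannot be dropped. Forced mistakes flip the original flag without adding regret, so the environment can use them to send every other trial to the wrong learner.

**Proposition 3.** *For every even $c\ge2$ there are a matrix with at most $c+2$ distinct rows, and fixed sequences of users and nondecreasing inventories, on which ORCA with the original flag has*
$$R\ge\frac13\binom{c}{c/2}(M+N),$$
*whatever its random draws and arbitrary choices.*

The proof is in Appendix A.

## 5. Conclusions and Limitations

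Letting user-based and item-based pools share one exploration step reduces the regret bound for biclustered matrices to a count of discoveries. The bound holds for arbitrary arrivals and growing inventories, with explicit constants. It also holds for ORCA once the flag is repaired.

We have not revisited the lower bound of Pasteris et al. (2024) or their theorem on perturbed matrices. Proposition 3 uses a growing inventory, and we do not settle whether the original flag can also fail with a static one.

## Appendix A. Proof of Proposition 3

Put $K=\binom{c}{c/2}$. The users are $K$ *builders* of each type $a\in[c]$, a further $n$ *latecomers*, and some *idle* users who like nothing. For each $S\subseteq[c]$ of size $c/2$ there are $cK^2$ items of *kind* $S$, liked exactly by the builders whose type is in $S$. There are also $K$ *final* items, liked exactly by the latecomers. The matrix has at most $c+2$ distinct rows.

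Whenever the flag points to UC before a visit of a builder or latecomer, we insert a visit of an idle user. This causes a mistake and flips the flag. Hence IC serves exactly the builders and latecomers. The outcome of every trial below is known in advance, so these insertions can be fixed before the run.

*First phase.* The non-final items arrive one at a time. After each arrival every builder visits once, with those who dislike the new item going first. The new item is the only one available to a builder, so it is the one recommended. Each inserted visit uses a new idle user.

We claim that IC ends this phase with at least $K$ levels. Suppose not. Then each of the $cK$ builders rises in level fewer than $K$ times. So every kind $S$ has an item $j$ during whose visits no builder rises. In particular, no level is opened during these visits.

Let $a\notin S$. Each builder of type $a$ who receives $j$ through (a) deletes it from a pool. There are $K$ builders of this type and fewer than $K$ pools, so one of them is not served by (a). She does not rise, so she is not served by (b) either. She is therefore at the top level, and $j$ is absent from the pool of every group containing her. Since groups are fan sets, these are all the groups containing a builder of type $a$.

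Later a builder who likes $j$ receives it. Steps (b) and (c) would raise her level, so $j$ comes from the pool of some level $k$. By the previous paragraph, $U_k=F_{r_k}$ contains no builder of a type outside $S$. As $F_{r_k}$ comprises exactly $c/2$ types, $r_k$ has kind $S$. All $K$ kinds thus occur among the representatives, which is a contradiction.

*Second phase.* The final items arrive, and each latecomer visits $K$ times. One new idle user per latecomer supplies the inserted visits, which is possible because $N\ge K$. A latecomer belongs to no group of IC, so (b) offers her $r_1,\dots,r_K$ in turn. These items are distinct, because their groups are distinct by the proof of Theorem 2. She dislikes all of them, while the oracle gives her the $K$ final items.

On the visits of builders and idle users, ORCA and the oracle have the same outcomes. Hence $R=nK$. Finally, $M+N$ is at most $2n$ plus a quantity depending only on $c$. For large $n$ we have $M+N\le3n$, and so $R\ge K(M+N)/3$. ∎
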